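# Dimension-Free Guarantees for Robust Spectral Risk Portfolios Under Correlation Uncertainty and Support Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the multi-period robust portfolio model of Tsang, Sit and Wong, whose semi-analytical solution requires returns with unrestricted support. We confine the returns to a closed convex set of non-negative vectors that extends $b$ standard deviations around the mean, and compare each period with a convex program. The comparison is governed by a *margin*, which measures how far the support can be contracted while still carrying the worst-case moments of the program. If the spectral function takes $K$ values, the program is exact when the margin exceeds $2\sqrt{K-1}+2$. It is never exact when the margin is negative. For conditional value-at-risk the two conditions differ by four standard deviations, for every confidence level and number of assets. The sufficient margin is optimal up to a factor $2+o(1)$ as $K$ grows. We also treat all square-integrable spectral functions at once, assuming that the correlation intervals leave room $w$ around some correlation matrix. The normalized one-period error is then at most $5w^{-1/2}e^{-b^2/4}$ in every dimension, provided that $b\ge4$ and this quantity is at most one.

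## 1 Introduction

Since Markowitz [13], portfolio selection has relied on the first two moments of asset returns. These moments do not determine downside risk, which is often measured by conditional value-at-risk (CVaR) or, more generally, by the spectral risk measures of [1]. A distributionally robust investor therefore evaluates a portfolio under the least favourable distribution with the given moments.

This problem is well understood when returns range over $\mathbb R^n$. The projection property of [17] reduces it to one dimension, and [10] gives the worst-case spectral risk in closed form. Closed-form robust mean-CVaR portfolios appear in [12]. Tsang, Sit and Wong [18] allow each correlation to vary in an interval and prohibit short selling. Their Theorem 2 expresses the multi-period value as a product of one-period constants, under three assumptions.

Price ratios, however, are non-negative. It is observed in [18] that a support constraint may rule out a tractable reformulation, and the support is replaced there by finitely many scenarios. Indeed, moment problems with prescribed covariance on the orthant are NP-hard in general [3]. Exact reformulations use completely positive programs; see [15] and the recent work [19]. Tractable formulations with support information give conservative bounds [7, 14] or prescribe only an upper bound on the covariance matrix [5]. The recent variational theories in [8, 11] characterize univariate worst-case distributions. They leave open which of these distributions a portfolio of constrained assets can have.

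In this paper, we ask when the tractable upper-bound model of [5] solves the original model with a support constraint. To our knowledge, dimension-free answers were not previously available. There are three contributions.

First, we extend Theorem 2 of [18] to convex supports, including binding ones, under a margin condition, and we construct a worst-case distribution. For mixtures of finitely many CVaRs, the condition differs from a necessary one by an additive constant that depends only on the number of components.

Second, we show that correlation ambiguity itself helps. If the intervals have slack and the support is wide enough relative to that slack, the error is exponentially small in the squared width. The bound is uniform over spectral functions and dimensions.

Third, we give examples showing that the order of the margin and the leading constant in the required width are both optimal.

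Section 2 formulates the problem. Section 3 presents the exact solution, Sect. 4 the uniform error bound, and Sect. 5 the examples. Section 6 concludes. The proofs are in the Supplementary Material that follows.

## 2 Multi-stage Problem Formulation with Support Constraints

There are $n$ assets and $T$ periods. Let $r_t$ be the vector of price ratios in period $t$, and let $W_0=1$. The problem is

$$
\begin{aligned}
\operatorname*{minimize}_{x_0,\dots,x_{T-1}}\quad&\sup_{\mathbb P_1\in\mathcal P_1}\rho_1\Big[\cdots\sup_{\mathbb P_T\in\mathcal P_T}\rho_T(-W_T)\Big]\\
\text{subject to}\quad&\mathbf 1^\top x_t=W_t,\quad r_{t+1}^\top x_t=W_{t+1},\quad x_t\ge0 .
\end{aligned}\tag{1}
$$

As in [18], returns are stagewise independent, and the optimal value is $V_0(1)$, where

$$
V_T(W)=-W,\qquad V_{t-1}(W)=\inf_{x\ge0,\ \mathbf 1^\top x=W}\ \sup_{\mathbb P_t\in\mathcal P_t}\rho_t\big(V_t(r_t^\top x)\big).\tag{2}
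$$

All data below may depend on $t$. We omit the subscript when discussing one period.

**Definition 1** A *spectral function* is a non-negative, non-decreasing $\phi\in L^2(0,1)$ with $\int\phi=1$. Its risk measure is $\rho_\phi(Z)=\int_0^1\phi(u)F_Z^{-1}(u)\,du$. We write $\kappa=\|\phi-1\|_2$.

The spectral functions of CVaR and of mean-CVaR take two values. A mixture of the mean and $K-1$ CVaRs gives at most $K$ values.

Fix means $\mu_i$ and standard deviations $\sigma_i>0$. Let $\mathcal C=\{C\succeq0:\underline C\le C\le\overline C\}$ be non-empty, where the bounds are entrywise and have unit diagonal. Put $\Sigma(C)=(\sigma_i\sigma_jC_{ij})_{i,j}$. The support $S\subseteq\mathbb R^n$ is closed and convex, and $b>0$ is a number such that

$$
\{r:|r_i-\mu_i|\le b\sigma_i\text{ for all }i\}\subseteq S.\tag{3}
$$

For $S=\mathbb R^n_+$ we take $b=\min_i\mu_i/\sigma_i$. The uncertainty set is

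$$
\mathcal P=\{\mathbb P:\ \mathbb P(r\in S)=1,\ \mathbb Er=\mu,\ \operatorname{Cov}(r)=\Sigma(C)\text{ for some }C\in\mathcal C\}.
$$

The choice $S=\mathbb R^n$ gives the set in [18]. With $\Delta=\{\pi\ge0:\mathbf 1^\top\pi=1\}$, define

$$
g(\pi)=-\sup_{\mathbb P\in\mathcal P}\rho_\phi(-\pi^\top r),\qquad A=\sup_{\pi\in\Delta}g(\pi).
$$

Both equal $+\infty$ if $\mathcal P$ is empty.

## 3 Semi-analytical Solution

### 3.1 A Convex Program

For $m\in L^2((0,1);\mathbb R^n)$, write

$$
z(m)=\int_0^1\phi\,m\,du,\qquad\Gamma(m)=\int_0^1(m-\mu)(m-\mu)^\top du .
$$

One may think of $m(u)$ as the mean return given that the loss has rank $u$. Let $\mathcal M$ consist of the pairs $(m,C)$ with

$$
m(u)\in S\text{ a.e.},\qquad\int_0^1m\,du=\mu,\qquad\Gamma(m)\preceq\Sigma(C),\qquad C\in\mathcal C .
$$

Define $h(\pi)=\min_{\mathcal M}\pi^\top z(m)$ and consider the convex program

$$
B=\min_{(m,C)\in\mathcal M}\ \max_i z_i(m).\tag{4}
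$$

This is a conditional-mean form of the upper-bound model in [5]. The first lemma collects standard facts.

**Lemma 1** *We have $g(\pi)=\inf\pi^\top\mathbb E[\phi(U)r]$, the infimum being over all pairs $(U,r)$ with $U$ uniform on $(0,1)$ and the law of $r$ in $\mathcal P$. The minima defining $h$ and $B$ are attained, $h\le g$, and $B=\max_\Delta h\le A$.*

The difficulty lies in the reverse inequality. The missing covariance $\Sigma(C)-\Gamma(m)$ must be supplied without leaving $S$, although $m$ may touch the boundary of $S$.

### 3.2 Worst-Case Distribution and Optimal Policy

**Definition 2** Let $\theta(C)$ be the infimum of all $\theta>0$ for which some distribution on $\mu+\theta(S-\mu)$ has mean $\mu$ and covariance $\Sigma(C)$. The *margin* of $C$ and the margin of the problem are

$$
M(C)=b\,(1-\theta(C)),\qquad M^*=\sup\{M(C):(m,C)\text{ solves (4)}\}.
$$

For example, let $S=\{r:r_i\ge\mu_i-b\sigma_i\text{ for all }i\}$. Then $b\theta(C)$ is the number of standard deviations of downside room that the moments require, and $M(C)$ is the room left over.

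**Theorem 1** *Let $(m,C)\in\mathcal M$, and let $\Gamma(m)$ have rank at most $k$. If $M(C)>2\sqrt k+2$, there is a pair $(U,r)$ with $U$ uniform such that*

$$
r\in S\text{ a.s.},\qquad\mathbb E[r\mid U]=m(U),\qquad\operatorname{Cov}(r)=\Sigma(C).
$$

The proof builds $r$ explicitly from any distribution that certifies the margin. We can now state the main theorem.

**Theorem 2** *Let $\phi$ take $K\le\infty$ values, let $k=\min\{K-1,n\}$, and let $\pi^*$ maximize $h$ on $\Delta$.*

(a) *If $M^*>2\sqrt k+2$, then $A=B=g(\pi^*)$. A worst-case distribution for $\pi^*$ is obtained by applying Theorem 1 to a suitable solution of (4).*

(b) *Conversely, $A=B$ implies $M^*\ge0$.*

(c) *Suppose that in every period $S_t\subseteq\mathbb R^n_+$ and the condition in (a) holds. Then problem (1) has optimal value $-\prod_{t=1}^TB_t$, and $x_{t-1}=W_{t-1}\pi_t^*$ is an optimal policy.*

For CVaR and mean-CVaR, exactness thus holds if $M^*>4$ and fails if $M^*<0$. Neither number depends on $n$, the confidence level or the shape of $S$.

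**Remark 1** The margin need not be computed, since any distribution with the right moments bounds it from below.

- Let $S=\mathbb R^n_+$. If some weighting of scenarios $r^1,\dots,r^N$ has mean $\mu$ and covariance $\Sigma(C)$, then $M(C)\ge b\min_{i,l}r_i^l/\mu_i$. Finding such weights is a linear program.
- If $C$ comes from a model with $f$ factors and uncorrelated residuals, then $M(C)\ge b-\sqrt{f+1}$. To see this, use independent random signs as factors and residuals. For a known one-factor correlation matrix, the CVaR problem is therefore solved exactly in every dimension once $b>4+\sqrt2$.

When the support does not bind, the closed form survives for spectral functions with any number of values. The function $\mu^\top\pi-\kappa\sqrt{\pi^\top\Sigma(C)\pi}$ is continuous, concave in $\pi$ and convex in $C$. It therefore has a saddle point $(\pi^\circ,C^\circ)$ on $\Delta\times\mathcal C$. Denote its value by $A^\circ$, and put $\Sigma^\circ=\Sigma(C^\circ)$ and $s^\circ=\sqrt{\pi^{\circ\top}\Sigma^\circ\pi^\circ}$.

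**Corollary 1** *Suppose that $\kappa s^\circ>0$, that $M(C^\circ)>4$, and that*

$$
m^\circ(u)=\mu-\frac{\phi(u)-1}{\kappa s^\circ}\,\Sigma^\circ\pi^\circ\in S\quad\text{a.e.}
$$

*The last condition holds if $b\ge\|\phi-1\|_\infty/\kappa$. Then $A=B=A^\circ=g(\pi^\circ)$.*

*Let $\lambda=A^\circ\mathbf 1-\mu+\kappa\Sigma^\circ\pi^\circ/s^\circ\ge0$ be the multiplier of the constraint $\pi\ge0$. If $\Sigma^\circ$ is invertible, then $A^\circ$ is the smaller root $a$ of*

$$
(\mu+\lambda-a\mathbf 1)^\top(\Sigma^\circ)^{-1}(\mu+\lambda-a\mathbf 1)=\kappa^2,
$$

*and $\pi^\circ$ is a positive multiple of $(\Sigma^\circ)^{-1}(\mu+\lambda-A^\circ\mathbf 1)$.*

**Remark 2** For $S=\mathbb R^n$ we have $\theta(C)=0$ and $b$ is arbitrary, so the margin and support conditions hold automatically. Corollary 1 then gives the one-period formulas of [18, Theorem 2], up to misprints, without assumptions (a) and (b) of that theorem.

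Its assumption (c) asks for non-empty feasible sets, hence for non-negative wealth. On $\mathbb R^n$ the normal distribution violates this for every portfolio of positive variance. For $S\subseteq\mathbb R^n_+$ it holds automatically.

If $\phi$ equals $\phi_j$ on a set of measure $p_j$, $j=1,\dots,K$, the proof of Theorem 2 shows that (4) reduces to

$$
\begin{aligned}
\operatorname*{minimize}_{a\in\mathbb R,\ m_j\in S,\ C\in\mathcal C}\quad&a\\
\text{subject to}\quad&\sum_jp_j\phi_jm_j\le a\mathbf 1,\quad\sum_jp_jm_j=\mu,\quad
\begin{bmatrix}\Sigma(C)&E\\E^\top&I\end{bmatrix}\succeq0,
\end{aligned}\tag{5}
$$

where $E$ has columns $\sqrt{p_j}(m_j-\mu)$. For polyhedral $S$ this is a semidefinite program of polynomial size. An optimal multiplier of its first constraint serves as $\pi^*$.

## 4 Use of Correlation Ambiguity

For a continuous spectral function and a binding support, Theorem 2 asks for a margin of order $\sqrt n$. When the correlations are uncertain, a small error can be guaranteed with no margin assumption and no dependence on $n$.

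**Assumption 1** There are $w\in(0,1]$ and $C^0\in\mathcal C$ such that $\underline C_{ij}+w\le C^0_{ij}\le\overline C_{ij}-w$ for all $i\ne j$.

Confidence intervals that contain the sample correlations in their interiors satisfy this assumption.

The next lemma locates a range of ranks on which the missing covariance can be placed. For a finite-dimensional subspace $\mathcal V\subseteq L^2(I)$, its *leverage* $\ell(u)$ is the sum of the squares of the functions in an orthonormal basis.

**Lemma 2** *Let $0<p\le1$ and $pb^2\ge1$. There are an interval $I\subseteq(0,1)$ of length at least $p$ and a subspace $\mathcal V\subseteq L^2(I)$, of dimension at most two and containing the constants, such that*

$$
\ell\le b^2\text{ on }I,\qquad\operatorname{dist}_{L^2(I)}(\phi,\mathcal V)\le\kappa\,p^{-1/2}e^{-(1-p)b^2/2}.
$$

**Theorem 3** *Suppose that Assumption 1 holds, $b\ge4$, and $\varepsilon:=5w^{-1/2}e^{-b^2/4}\le1$. Then $\mathcal P$ is non-empty. For every spectral function and every $\pi\in\Delta$,*

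$$
h(\pi)\le g(\pi)\le h(\pi)+\varepsilon\kappa\sum_i\sigma_i\pi_i.\tag{6}
$$

*Suppose further that these hypotheses and $S_t\subseteq\mathbb R^n_+$ hold in every period. Then the policy $x_{t-1}=W_{t-1}\pi^*_t$ has objective value at most $-\prod_tB_t$ in (1). No policy has a value below $-\prod_t(B_t+\varepsilon_t\kappa_t\max_i\sigma_{t,i})$.*

For instance, $w=0.05$ and $b=6$ give $\varepsilon<0.003$ for any number of assets.

**Remark 3** Since $\varepsilon$ does not depend on $\phi$, we may take infima in (6) over a family $\Phi$ of spectral functions. The bound then holds for $\rho=\sup_{\phi\in\Phi}\rho_\phi$, with $h$ replaced by its infimum and $\kappa$ by its supremum over $\Phi$. This covers every law-invariant coherent risk measure whose Kusuoka representation [9] is bounded in $L^2$.

## 5 Sharpness Property

**Theorem 4** *The following instances exist with $S=\mathbb R^n_+$.*

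(a) *For all large even $K$, there is an instance with $n=2K+3$, a known correlation matrix and a $K$-valued spectral function, in which $M^*\ge(1-o(1))\sqrt K$ and $B<A<\infty$.*

(b) *For every $\eta>0$, there are instances satisfying Assumption 1, with arbitrarily small $w$ and $b^2\ge(2-\eta)\ln(1/w)$, in which $\mathcal P$ is empty.*

By part (a), the margin $2\sqrt{K-1}+2$ is optimal up to a factor $2+o(1)$. The order $\sqrt n$ is also necessary if all spectral functions are to be covered exactly.

The condition $\varepsilon\le1$ in Theorem 3 reads $b^2\ge2\ln(1/w)+4\ln5$. By part (b), its leading constant cannot be lowered.

## 6 Conclusion

We have extended the semi-analytical solution of [18] to convex supports. For finite mixtures of CVaRs, a margin independent of the number of assets makes the convex program exact. For general spectral functions, slack in the correlation intervals gives a dimension-free error bound on sufficiently wide supports.

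Theorem 2 does not decide exactness when $0\le M^*\le2\sqrt k+2$. We also do not know whether the exponent $b^2/4$ in Theorem 3 is optimal.

## Supplementary Material

Throughout, $|\cdot|$ is the Euclidean norm of a vector and $\|\cdot\|_2$ is the $L^2$ norm. Let $N(y)=\inf\{t>0:y\in t(S-\mu)\}$ be the gauge of $S-\mu$. It is non-negative and sublinear. For $t>0$, we have $N(y)\le t$ exactly when $y\in t(S-\mu)$. By (3),

$$
N(y)\le\max_i\frac{|y_i|}{b\sigma_i}.\tag{7}
$$

### A Proofs for Section 3

**Proof of Lemma 1** The Hardy–Littlewood inequality gives $\mathbb E[\phi(U)Z]\le\rho_\phi(Z)$ for every uniform $U$. Equality holds if $Z=F_Z^{-1}(U)$, which can be arranged on an enlarged probability space. This proves the formula for $g$.

Given a pair $(U,r)$ as in the lemma, put $m(u)=\mathbb E[r\mid U=u]$. Then $m\in S$ a.e., $\Gamma(m)\preceq\operatorname{Cov}(r)$ and $z(m)=\mathbb E[\phi(U)r]$. Hence $h\le g$.

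The set $\mathcal M$ is non-empty, convex, bounded and norm-closed, so it is weakly compact. Its image under $z$ is a compact convex subset of $\mathbb R^n$. The minima are therefore attained, and the minimax theorem gives $B=\max_\Delta h$. ∎

The next lemma turns a mean-square bound into an almost sure one. It uses a standard change of density, followed by a correction of the mean.

**Lemma 3** *Let $Y$ be centred with $\operatorname{Var}(Y_i)\le\sigma_i^2$. Suppose that $N(Y)\le L$ for a positive square-integrable random variable $L$. Then there is a centred $Y'$ with the covariance of $Y$ such that, almost surely,*

$$
N(Y')\le\|L\|_2+\frac{2\sqrt{\operatorname{Var}L}}{b\|L\|_2}\le\|L\|_2+\frac2b .
$$

**Proof** Change the probability measure by the density $L^2/\|L\|_2^2$, and put $Y''=\|L\|_2Y/L$. Then $N(Y'')\le\|L\|_2$. Under the new measure, $Y''$ has second moment matrix $D=\operatorname{Cov}(Y)$ and mean $e=\mathbb E[LY]/\|L\|_2$, where $D$ and $e$ are computed under the old measure. Since $Y$ is centred, $|e_i|\le\sigma_i\sqrt{\operatorname{Var}L}/\|L\|_2$.

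Let $\chi$ be independent of $Y''$ and equal to $0$ or $2$ with equal probability. Then $Y'=Y''-\chi e$ has mean zero and second moment matrix $D-2ee^\top+2ee^\top=D$. Finally, $N(Y')\le\|L\|_2+2N(-e)$, and (7) gives the bound. ∎

**Proof of Theorem 1** Write $\Sigma=\Sigma(C)=FF^\top$ with $F$ of full column rank. Row $i$ of $F$ has norm $\sigma_i$, so (7) gives $N(Fv)\le|v|/b$ for every $v$.

Since $\Gamma(m)\preceq\Sigma$, we can write $m(u)-\mu=Fv(u)$ a.e. The matrix $G=\int vv^\top du$ satisfies $0\preceq G\preceq I$ and has rank at most $k$. Hence $\operatorname{tr}G\le k$.

Choose $\theta>\theta(C)$ with $b(1-\theta)\ge2\sqrt k+2$. By Definition 2, there is a centred vector $X$ with identity covariance and $N(FX)\le\theta$. Put $H=I-(I-G)^{1/2}$. As $0\le1-\sqrt{1-t}\le t$ on $[0,1]$, we have $\operatorname{tr}H^2\le k$.

The vector $Y=F(I-H)X$ is centred and has covariance $F(I-G)F^\top=\Sigma-\Gamma(m)$. It satisfies

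$$
N(Y)\le L:=\theta+|HX|/b,\qquad\|L\|_2\le\theta+\sqrt k/b .
$$

Lemma 3 gives a centred $Y'$ with the same covariance and

$$
N(Y')\le\theta+(\sqrt k+2)/b\le1-\sqrt k/b .
$$

Let $d(u)=1-N(m(u)-\mu)\in[0,1]$. Then

$$
\|d\|_2\ge\int_0^1d(u)\,du\ge1-\frac1b\int_0^1|v(u)|\,du\ge1-\frac{\sqrt k}b>0 .
$$

Take $U$ uniform and independent of $Y'$, and set

$$
r=m(U)+\frac{d(U)}{\|d\|_2}\,Y'.
$$

Then $N(r-\mu)\le1-d(U)+d(U)=1$, so $r\in S$. Moreover, $\mathbb E[r\mid U]=m(U)$ and $\operatorname{Cov}(r)=\Gamma(m)+\operatorname{Cov}(Y')=\Sigma$. ∎

**Proof of Theorem 2** (a) Choose a solution $(m,C)$ of (4) with $M(C)>2\sqrt k+2$. If $K<\infty$, replace $m$ by its average on each level set of $\phi$. This keeps its values in $S$, preserves $\int m$ and $z(m)$, and does not increase $\Gamma(m)$ in the semidefinite order. The same averaging and a Schur complement yield (5).

After averaging, $m-\mu$ is centred and takes at most $K$ values. Thus $\Gamma(m)$ has rank at most $k$, which is also true when $K=\infty$.

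Theorem 1 gives a pair $(U,r)$ with the law of $r$ in $\mathcal P$ and $\mathbb E[\phi(U)r]=z(m)\le B\mathbf 1$. For every $\pi\in\Delta$,

$$
g(\pi)\le-\rho_\phi(-\pi^\top r)\le\pi^\top z(m)\le B .
$$

Since $g(\pi^*)\ge h(\pi^*)=B$, equality holds throughout at $\pi^*$.

(b) If $A=B$, then $\mathcal P$ is non-empty. The vectors $\mathbb E[\phi(U)r]$ in Lemma 1 form a bounded set, which is convex because joint laws can be mixed. The minimax theorem, applied to its closure, gives admissible pairs $(U^j,r^j)$ with $\max_i\mathbb E[\phi(U^j)r_i^j]\to A$.

Let $m^j(u)=\mathbb E[r^j\mid U^j=u]$, and let $C^j$ be the correlation matrix of $r^j$. Along a subsequence, $(m^j,C^j)$ converges weakly to some $(m,C)\in\mathcal M$. This limit solves (4) because $A=B$.

Put $\Sigma_j=\Sigma(C^j)$ and $\Sigma=\Sigma(C)$. Write $r^j-\mu=\Sigma_j^{1/2}X^j$ with $X^j$ centred and of identity covariance, adding independent noise on the kernel of $\Sigma_j$ if necessary. The vector $\Sigma^{1/2}X^j$ has covariance $\Sigma$, and

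$$
N(\Sigma^{1/2}X^j)\le L_j:=1+N\big((\Sigma^{1/2}-\Sigma_j^{1/2})X^j\big).
$$

By (7) and continuity of the matrix square root, $L_j\to1$ in $L^2$. The first bound in Lemma 3 now gives $\theta(C)\le1$. Hence $M^*\ge0$.

(c) If each $\mathcal P_t$ is non-empty and $S_t\subseteq\mathbb R^n_+$, wealth stays non-negative and $g_t\ge h_t\ge0$. Backward induction in (2) and positive homogeneity give

$$
V_t(W)=-W\prod_{s>t}A_s\qquad(W\ge0).\tag{8}
$$

The same induction shows that deterministic proportions $\pi_1,\dots,\pi_T$ have objective value $-\prod_tg_t(\pi_t)$. Now apply (a). ∎

**Proof of Corollary 1** The sufficient condition for $m^\circ\in S$ follows from (3) and $|(\Sigma^\circ\pi^\circ)_i|\le\sigma_is^\circ$.

For $(m,C)\in\mathcal M$, the Cauchy–Schwarz inequality and the saddle property give

$$
\pi^{\circ\top}z(m)=\mu^\top\pi^\circ+\int_0^1(\phi-1)\,\pi^{\circ\top}(m-\mu)\,du\ge\mu^\top\pi^\circ-\kappa\sqrt{\pi^{\circ\top}\Sigma(C)\pi^\circ}\ge A^\circ.
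$$

Thus $h(\pi^\circ)\ge A^\circ$.

Next, $\Gamma(m^\circ)=\Sigma^\circ\pi^\circ\pi^{\circ\top}\Sigma^\circ/(s^\circ)^2\preceq\Sigma^\circ$ has rank one. The vector $z(m^\circ)=\mu-\kappa\Sigma^\circ\pi^\circ/s^\circ$ is the gradient in $\pi$ of the saddle function. Optimality of $\pi^\circ$ on $\Delta$ gives $z_i(m^\circ)\le\pi^{\circ\top}z(m^\circ)=A^\circ$ for all $i$. Theorem 1 with $k=1$ and Lemma 1 then yield $A\le A^\circ$, which proves the equalities.

Finally, $(\Sigma^\circ)^{-1}(\mu+\lambda-A^\circ\mathbf 1)=\kappa\pi^\circ/s^\circ$. This gives both the portfolio formula and the quadratic equation. The derivative of the quadratic at $A^\circ$ is $-2\kappa/s^\circ<0$, so $A^\circ$ is the smaller root. ∎

### B Proofs for Section 4

The use of a Gram determinant below is in the spirit of the outlier removal argument of [6]. Clipping Gaussian vectors is a known rounding technique; see [4].

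**Proof of Lemma 2** For an interval $I$ of length $|I|$, put

$$
\Psi(I)=\tfrac12\int_I\int_I(\phi(u)-\phi(v))^2\,du\,dv .
$$

Then $\Psi((0,1))=\kappa^2$, and the squared distance from $\phi$ to the constants in $L^2(I)$ is $\Psi(I)/|I|$. By compactness, some $I=(s,t)$ minimizes $\Psi(I)e^{-b^2|I|}$ among subintervals of length at least $p$. In particular, $\Psi(I)\le\kappa^2e^{-b^2(1-|I|)}$.

If $|I|=p$ or $\Psi(I)=0$, let $\mathcal V$ be the constants. Then $\ell=1/|I|\le b^2$, and the distance bound follows.

Otherwise, let $\mathcal V=\operatorname{span}\{1,\phi\}$. The distance is then zero, and orthogonalizing $1$ and $\phi$ gives

$$
\ell(u)=\frac1{\Psi(I)}\int_I(\phi(u)-\phi(v))^2\,dv .
$$

For small $\eta>0$, the interval $I'=(s,t-\eta)$ has length at least $p$, so $\Psi(I')\ge e^{-b^2\eta}\Psi(I)$. Consequently,

$$
b^2\eta\,\Psi(I)\ge\Psi(I)-\Psi(I')\ge\int_{t-\eta}^t\int_{I'}(\phi(u)-\phi(v))^2\,dv\,du .
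$$

Divide by $\eta$ and let $\eta\downarrow0$. Fatou's lemma gives $\ell(t-)\le b^2$, and in particular $\phi(t-)<\infty$. Likewise $\ell(s+)\le b^2$. Since $\phi$ is monotone and $\ell$ is a convex function of $\phi$, we have $\ell\le b^2$ on $I$. ∎

**Proof of Theorem 3** Put

$$
\varepsilon_0=\varepsilon/5,\qquad\tau=3\varepsilon_0,\qquad p=\tfrac12+b^{-2}\ln(1/w).
$$

The hypotheses give $\tau<1$, $\frac12\le p<1$ and $pb^2\ge8$. Also,

$$
e^{-(1-p)b^2/2}=\varepsilon_0,\qquad e^{-pb^2/2}=w\varepsilon_0 .
$$

Fix $(m,C)\in\mathcal M$. We construct a pair $(U,r)$, with the law of $r$ in $\mathcal P$, such that

$$
|\mathbb E[\phi(U)r_i]-z_i(m)|\le\varepsilon\kappa\sigma_i\quad\text{for all }i.\tag{9}
$$

*Step 1: modifying the conditional mean.* Let $y=(1-\tau)(m-\mu)$ and $C'=(1-\tau)C+\tau C^0$. Then $\mu+y\in S$ a.e. and $\int yy^\top\preceq\Sigma(C')$. Each off-diagonal entry of $C'$ is at least $\tau w$ away from both of its bounds.

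Take $I$ and $\mathcal V$ from Lemma 2. On $I$, let $\tilde y_i$ be the orthogonal projection of $y_i$ onto $\mathcal V$. Off $I$, let $\tilde y=y$. Since $\mathcal V$ contains the constants, $\int\tilde y=0$. Since projection does not increase the norm of any linear combination of the $y_i$,

$$
D:=\Sigma(C')-\int_0^1\tilde y\tilde y^\top du\succeq0 .
$$

Shrinking changes $\int\phi\,(m_i-\mu_i)$ by at most $\tau\kappa\sigma_i$. Projection changes it by at most $\operatorname{dist}(\phi,\mathcal V)\sigma_i\le\sqrt2\,\varepsilon_0\kappa\sigma_i$. Therefore

$$
|z_i(\mu+\tilde y)-z_i(m)|\le(3+\sqrt2)\varepsilon_0\kappa\sigma_i\le\varepsilon\kappa\sigma_i.\tag{10}
$$

*Step 2: bounded noise.* Let $c=\sqrt{pb^2-4}\ge2$, and let $\zeta$ be standard normal. Let $f_0(\zeta)$ be $\zeta$ clipped to $[-c,c]$, and put $f=f_0/\|f_0(\zeta)\|_2$. The bound $\mathbb P(\zeta^2>t)\le e^{-t/2}$ gives $\mathbb Ef_0(\zeta)^2\ge1-2e^{-c^2/2}$. Since $e^{c^2/2}\ge c^2+2$ for $c\ge2$,

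$$
f^2\le\frac{c^2}{1-2e^{-c^2/2}}\le c^2+2=pb^2-2 .
$$

Write $f(\zeta)=a\zeta+f^\perp(\zeta)$, with $f^\perp(\zeta)$ orthogonal to $\zeta$. Then $\mathbb Ef^\perp(\zeta)^2=1-a^2$. This is also the squared distance from $\zeta$ to the span of $f_0(\zeta)$, so

$$
1-a^2\le\mathbb E(|\zeta|-c)_+^2\le\frac{2e^{-c^2/2}}{\sqrt{2\pi}}\int_0^\infty t^2e^{-ct}\,dt\le0.2\,e^{-c^2/2}.
$$

Let $\zeta_1,\zeta_2$ be jointly normal with standard marginals and correlation $\varrho$. Conditioning on $\zeta_2$ gives $\mathbb E[\zeta_1f^\perp(\zeta_2)]=0$, and symmetrically. Hence

$$
|\mathbb E[f(\zeta_1)f(\zeta_2)]-\varrho|\le2(1-a^2)\le3e^{-pb^2/2}=\tau w .
$$

Write a centred normal vector with covariance $D$ as $(\sqrt{D_{ii}}\,\zeta_i)_i$. Set $Y_i=\sqrt{D_{ii}}f(\zeta_i)$, with $Y_i=0$ if $D_{ii}=0$. Then $Y$ is centred, and

$$
\mathbb EY_i^2=D_{ii},\qquad Y_i^2\le(pb^2-2)D_{ii},\qquad|\mathbb EY_iY_j-D_{ij}|\le\tau w\sigma_i\sigma_j.\tag{11}
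$$

*Step 3: placing the noise.* Define $s\ge0$ by

$$
s(u)^2=\frac{b^2-\ell(u)}{|I|b^2-\dim\mathcal V}\ \text{ on }I,\qquad s=0\ \text{ off }I .
$$

The denominator is at least $pb^2-2$. Since $\int_I\ell=\dim\mathcal V$, we have $\int s^2=1$. Take $U$ uniform and independent of $Y$, and set $r=\mu+\tilde y(U)+s(U)Y$.

If $U\notin I$, then $r=\mu+y(U)\in S$. If $U\in I$, then (11) and two applications of the Cauchy–Schwarz inequality give

$$
|r_i-\mu_i|\le\|\tilde y_i\|_2\sqrt{\ell(U)}+\sqrt{D_{ii}}\sqrt{b^2-\ell(U)}\le b\sqrt{\|\tilde y_i\|_2^2+D_{ii}}=b\sigma_i .
$$

So $r\in S$ by (3).

The mean of $r$ is $\mu$ and its covariance is $\Sigma(C')-D+\operatorname{Cov}(Y)$. By (11), its variances are $\sigma_i^2$ and its correlations are within $\tau w$ of $C'$. Its law therefore belongs to $\mathcal P$, and (10) gives (9).

Applying (9) to a pair attaining $h(\pi)$, and using Lemma 1, proves (6). The multi-period statements follow from (8) and the sentence after it. ∎

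### C Proof of Theorem 4

**Part (a).** Let $K\ge6$ be even and $\delta=1/K$. For $1\le j\le K$, put $a_j=\delta^j$ and $\psi_j=\delta^{3j}$, and let $\bar\psi=\delta\sum_j\psi_j$. Define $\phi=\psi_j/\bar\psi$ on $I_j=[1-j\delta,1-(j-1)\delta)$. This is a spectral function with $K$ values.

*An auxiliary identity.* Define a symmetric matrix $Q$ by

$$
Q_{ij}=a_{\min(i,j)}\psi_{\max(i,j)}\quad(i\ne j),\qquad Q_{jj}=3\delta^{4j+1}.
$$

The matrix $(\delta^{-2i-2j}Q_{ij})$ has diagonal entries $3\delta$ and off-diagonal entries $\delta^{|i-j|}$. It is diagonally dominant, so $Q\succeq0$.

Let $e_j$ be the coordinate vectors and $c_j=(1-3\delta)\delta^{4j}$. Define $q_j\in\mathbb R^K$ by

$$
\psi_ja=Qe_j+c_jq_j.\tag{12}
$$

Entry $i$ of $q_j$ is $0$ for $i<j$, is $1$ for $i=j$, and is $(\delta^{i-j}-\delta^{3(i-j)})/(1-3\delta)$ for $i>j$. All entries lie in $[0,1]$, and their sum is at most $1+3\delta$.

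*The market.* Define an affine map $R(v,y)$ from $\mathbb R^K\times\mathbb R$ to $\mathbb R^{2K+3}$ with coordinates

$$
R_0=1-a^\top v,\qquad R_{j,\pm}=\tfrac12(1-q_j^\top v\pm\delta y),\qquad R_\pm=\tfrac12(1\pm\delta y).
$$

It is injective, because the $q_j$ form a triangular basis. Let $J$ be uniform on $\{1,\dots,K\}$ and let $\xi$ be an independent random sign. Prescribe as $\mu$ and $\Sigma$ the mean and covariance of $R(e_J,\xi)$.

The ratio of mean to standard deviation is at least $K-1$ for $R_0$, equals $K$ for $R_\pm$, and is at least

$$
\frac{1-\delta(1+3\delta)}{\sqrt{\delta(1+3\delta)^2+\delta^2}}
$$

for $R_{j,\pm}$. Hence $b\ge(1-o(1))\sqrt K$. All means are at least $1/3$.

*The margin.* Let $\omega$ be a uniformly random sign vector with sum zero, independent of $\xi$. The vector $v=\delta\mathbf 1+\delta\sqrt{K-1}\,\omega$ has the same mean and covariance as $e_J$, and $|v_i-\delta|\le\sqrt\delta$. Thus $R(v,\xi)$ has the prescribed moments, and every coordinate is within $O(\sqrt\delta)$ of its mean. It follows that $\theta(C)=O(\sqrt\delta)$. For large $K$, the set $\mathcal P$ is therefore non-empty and $M^*\ge(1-o(1))\sqrt K$.

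*The convex program.* The function $m=R(e_j,0)$ on $I_j$ is non-negative, has mean $\mu$ and satisfies $\Gamma(m)\preceq\Sigma$. Its coordinates other than $m_0$ are at most $1/2$, while $m_0\ge1-\delta$. Therefore

$$
B\le B_0:=z_0(m)=1-\frac{\delta}{\bar\psi}\sum_j\delta^{4j}.
$$

*The true value.* Let $r$ have a law in $\mathcal P$. Since $r-\mu$ lies in the range of $\Sigma$ and $R$ is injective, $r=R(v,y)$, where $(v,y)$ has the same first two moments as $(e_J,\xi)$. In particular, $\mathbb Evv^\top=\delta I$ and $\mathbb Ey^2=1$.

Non-negativity of $r$ gives $q_j^\top v\le1-\delta|y|$ for all $j$. It also gives $\delta|y|\le1$, so $\mathbb E|y|\ge\delta\,\mathbb Ey^2=\delta$.

For any uniform $U$ coupled with $r$, let $J$ now be the index with $U\in I_J$. By (12) and $Q\succeq0$,

$$
\begin{aligned}
\mathbb E[\psi_Ja^\top v]&\le\tfrac12\mathbb E[v^\top Qv]+\tfrac12\mathbb EQ_{JJ}+\mathbb E[c_J(1-\delta|y|)]\\
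&\le\delta\operatorname{tr}Q+\delta\sum_jc_j-c_K\delta^2=\delta\sum_j\delta^{4j}-c_K\delta^2 .
\end{aligned}
$$

Lemma 1, applied to the portfolio holding only asset $0$, gives $A\ge B_0+c_K\delta^2/\bar\psi>B$.

**Part (b).** Nets on the sphere are a standard source of gaps for semidefinite relaxations; compare [2, 16]. We use the following covering theorem [20]. For fixed $\varrho\in(0,1)$, the unit sphere of $\mathbb R^d$ can be covered by at most $(1-\varrho^2)^{-d/2+o(d)}$ caps $\{e:u^\top e\ge\varrho\}$ with $|u|=1$.

Complete each cap centre to an orthonormal basis, and list all the resulting vectors as $u_1,\dots,u_n$. Then $\frac1n\sum_iu_iu_i^\top=I/d$ and $d\le n\le(1-\varrho^2)^{-d/2+o(d)}$. For large $d$, set

$$
w=\frac1{4n\sqrt d},\qquad b=\varrho\sqrt d-2,\qquad\mu_i=1,\qquad\sigma_i=1/b .
$$

Let $C^0=(1-w)(u_i^\top u_j)_{i,j}+wI$, and take the off-diagonal bounds $C^0_{ij}\pm w$. Assumption 1 holds, and

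$$
\liminf_{d\to\infty}\frac{b^2}{\ln(1/w)}\ge\frac{2\varrho^2}{-\ln(1-\varrho^2)} .
$$

The right side exceeds $2-\eta$ when $\varrho$ is small.

Suppose that $r$ has a law in $\mathcal P$. The variables $Y_i=b(r_i-1)$ satisfy $Y_i\ge-b$, $\mathbb EY_i^2=1$ and $|\mathbb EY_iY_j-u_i^\top u_j|\le2w$. Put

$$
X=\frac{\sqrt d}n\sum_iY_iu_i,\qquad\hat Y_i=\sqrt d\,u_i^\top X .
$$

The average of $(u_i^\top u_j)^2$ over all pairs is $1/d$, so the average of $|u_i^\top u_j|$ is at most $d^{-1/2}$. Consequently,

$$
\mathbb E|X|^2\ge1-2w\sqrt d=1-\frac1{2n},\qquad\mathbb E|Y-\hat Y|^2=n(1-\mathbb E|X|^2)\le\frac12 .
$$

By the covering property, for each outcome some $i$ has $\hat Y_i\le-\varrho\sqrt d\,|X|$. Since $Y_i\ge-b$, this gives $\varrho\sqrt d\,|X|\le b+|Y-\hat Y|$. Taking $L^2$ norms yields $\varrho\sqrt d\,(1-\frac1{2n})\le b+1$. As $n\ge d$, it follows that $\varrho\sqrt d\le b+\frac32$, contrary to the choice of $b$. Thus $\mathcal P$ is empty. ∎
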